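# POLYNOMIAL–TRIGONOMETRIC REGRESSION WITH AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a function $\mu$ with a square integrable $d$th derivative is observed with error at $n$ points and is estimated by regression on a polynomial of degree $d$ and a trigonometric polynomial of degree $\lambda$. Eubank and Speckman bounded the risk of this estimator for designs that follow a continuous positive density. We give a bound that holds for every design and sample size. Its bias term is computed from the trigonometric information matrix by continuing the leverage function into the complex plane. Up to a factor depending only on $d$, this term equals the largest squared bias over all design measures with that information matrix.

The bound contains that of Eubank and Speckman and can be exponentially smaller than bounds based on the local concentration of the design. For random or quantile designs from a density bounded away from zero, we deduce that the estimator attains the rate $n^{-2d/(2d+1)}$, uniformly over a Sobolev ball, if and only if the density is essentially bounded. Exact rates are found for some unbounded densities.

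Keywords: Nonparametric regression; Trigonometric regression; Irregular design; Christoffel function; Jackson inequality

## 1. INTRODUCTION

Adding a few powers of the predictor to a trigonometric regression is a simple way to remove its boundary bias. The resulting fit can be computed wherever the observations lie, but its theory has mostly assumed that they are evenly spread. In this paper we drop that assumption and identify a feature of the design that controls the bias.

Let

$$Y_j=\mu(t_j)+\epsilon_j,\qquad j=1,\dots,n, \tag{1.1}$$

where the $t_j$ lie in $[0,2\pi]$ and the errors are uncorrelated with mean zero and variance $\sigma^2$. Eubank and Speckman (1987, 1990) studied the polynomial–trigonometric regression (PTR) estimator with polynomial degree $d$ and trigonometric degree $\lambda$. They assumed that $\mu^{(d)}\in L_2$ and that the empirical distribution $W_n$ of the $t_j$ is at Kolmogorov–Smirnov distance $\delta_n$ from a distribution $W$ with a continuous positive density. Their Theorem 1 states that the average mean squared error at the design points is

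$$R_n(\lambda)=O(\lambda^{-2d})+O(\delta_n\lambda^{1-2d})+\sigma^2(2\lambda+d+1)/n. \tag{1.2}$$

Polynomial augmentation has remained in use; see Efromovich (1999) and Patilea and Saidi (2026). Rates for general series estimators with random designs were given by Newey (1997) and Popiński (2000). Uniform approximation can be applied to any design, but when only $\mu^{(d)}\in L_2$ is known it gives a squared bias of order $\lambda^{1-2d}$. For points satisfying Marcinkiewicz–Zygmund inequalities, the same loss appears in Gröchenig (2020) and is removed in Lu and Wang (2023). The strongest bound for unrestricted designs that we can extract from such sampling arguments is a squared bias of order

$$\lambda^{1-2d}\,\sup_x W_n([x,x+1/\lambda]). \tag{1.3}$$

We regard (1.3) as essentially known and use it as a second benchmark.

The bias problem also belongs to weighted approximation. Jackson theorems are available for doubling weights (Mastroianni and Totik (2001)) and for exponential weights, where Freud's method uses the Christoffel function on the real line (see Lubinsky (2007)). Damelin (2026) characterizes the continuous positive weights on an interval that admit such a theorem. In those results the derivative is weighted along with the error. Here the derivative is unweighted, and the measure defining the error is arbitrary and usually discrete.

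In Section 2 we bound the bias for every design in terms of the Christoffel function off the real line. We show that, apart from constants, no better bound can be based on the trigonometric information matrix. The result implies (1.2) and (1.3), and examples show that it is strictly stronger. Section 3 extends the upper bound to sine and cosine series, and Section 4 gives our conclusions.

## 2. POLYNOMIAL–TRIGONOMETRIC REGRESSION

Let $d\ge1$ and $\lambda\ge1$ be integers, and put $q=2d-1$. Write $\mathcal T_\lambda$ for the complex span of $e^{ikt}$, $|k|\le\lambda$, and $V_\lambda$ for the span of $\mathcal T_\lambda$ and $t,\dots,t^d$. The PTR estimator $\mu_\lambda$ is a least squares fit from $V_\lambda$, and

$$R_n(\lambda)=n^{-1}\sum_{j=1}^nE\,[\mu(t_j)-\mu_\lambda(t_j)]^2 .$$

By a *design* we mean any probability measure $\nu$ on $[0,2\pi]$. The norms of $L_2(\nu)$ and $L_2[0,2\pi]$ are $\|\cdot\|_\nu$ and $\|\cdot\|$. Let $\mathcal F$ consist of all $\mu$ with $\mu^{(d-1)}$ absolutely continuous and $\|\mu^{(d)}\|\le1$, and define

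$$\mathcal B(\nu,\lambda)=\sup_{\mu\in\mathcal F}\ \min_{v\in V_\lambda}\|\mu-v\|_\nu^2 .$$

Separating real and imaginary parts shows that the supremum is the same for real and complex $\mu$. If $r_\lambda\le2\lambda+d+1$ is the rank of the regression, then

$$\sup_{\mu\in\mathcal F}R_n(\lambda)=\mathcal B(W_n,\lambda)+\sigma^2r_\lambda/n. \tag{2.1}$$

Let $u(t)=(1,\cos t,\sin t,\dots,\cos\lambda t,\sin\lambda t)'$, and let $M_\lambda(\nu)=\int uu'\,d\nu$ be the trigonometric information matrix. For complex $z=x+iy$ the Christoffel function is

$$\Lambda_\lambda(z)=\min\{\|T\|_\nu^2:\ T\in\mathcal T_\lambda,\ T(z)=1\}.$$

If $M_\lambda$ is nonsingular, $1/\Lambda_\lambda(z)=u(z)^*M_\lambda^{-1}u(z)$. For $\nu=W_n$ and $z=t_j$ this is $n$ times the leverage of $t_j$ in trigonometric regression. Our index of the design is

$$\Psi(\nu,\lambda)=\Psi_d(\nu,\lambda)=\sup_{x\in\mathbb R,\ y>0}\ y^{2d-1}\Lambda_\lambda(x+iy). \tag{2.2}$$

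It depends on $\nu$ only through $M_\lambda(\nu)$. It is finite, because the choice $T(t)=e^{-i\lambda(t-z)}$ gives $\Lambda_\lambda(z)\le e^{-2\lambda y}$.

If $M_\lambda$ is singular, $\nu$ has at most $2\lambda$ support points modulo $2\pi$. A product of $2\lambda$ factors $\sin((t-x_j)/2)$ then vanishes on the support and has only real zeros, so $\Psi=0$.

### 2.1 RISK PROPERTIES

Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

**Theorem 1.** *Let $\nu$ be any design and let $\lambda\ge1$.*

*(i) $\mathcal B(\nu,\lambda)\le C\,\Psi(\nu,\lambda)$. Hence, for all $n$, all $t_1,\dots,t_n$, and all $\mu$ with $\mu^{(d-1)}$ absolutely continuous and $\mu^{(d)}\in L_2$,*

$$R_n(\lambda)\le C\,\Psi(W_n,\lambda)\,\|\mu^{(d)}\|^2+\sigma^2(2\lambda+d+1)/n. \tag{2.3}$$

*(ii) Some design $\nu'$ with $M_\lambda(\nu')=M_\lambda(\nu)$ has $\mathcal B(\nu',\lambda)\ge c\,\Psi(\nu,\lambda)$. Thus*

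$$c\,\Psi(\nu,\lambda)\le\sup\{\mathcal B(\nu',\lambda):M_\lambda(\nu')=M_\lambda(\nu)\}\le C\,\Psi(\nu,\lambda).$$

*(iii) The design $\nu$ itself satisfies*

$$\mathcal B(\nu,\lambda)\ge c\,\lambda^{1-2d}\sup_x\Lambda_{(2d+3)\lambda}(x+i/\lambda).$$

To compare (2.3) with earlier bounds, let $D_x(t)=(2\lambda+1)^{-1}\sum_{|k|\le\lambda}e^{ik(t-x)}$. Then

$$|D_x(t)|\le \frac{C}{1+\lambda|t-x|}\quad(|t-x|\le\pi),\qquad D_x(x+iy)\ge\tfrac16e^{\lambda y/2}. \tag{2.4}$$

The second inequality comes from the terms with $k\ge\lambda/2$. Put $Q=\sup_x\nu([x,x+1/\lambda])$. Summing over arcs of length $1/\lambda$ gives $\|D_x\|_\nu^2\le CQ$. Therefore $\Lambda_\lambda(z)\le CQe^{-\lambda y}$ and

$$\Psi(\nu,\lambda)\le C\lambda^{1-2d}Q. \tag{2.5}$$

This recovers (1.3). If $W$ has a density bounded by $\beta$, then $Q\le\beta/\lambda+2\delta_n$ for $\nu=W_n$. The bound (1.2) follows without continuity or positivity of the density.

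Suppose instead that the $t_j$ are sampled from an arbitrary $W$, with (1.1) holding conditionally on them. Since $E\min_v\|\mu-v\|_{W_n}^2\le\min_v\|\mu-v\|_W^2$, the risk averaged over the design satisfies (2.3) with $\Psi(W,\lambda)$ in place of $\Psi(W_n,\lambda)$, for all $n$ and $\lambda$.

Part (ii) concerns the least favorable design with a given information matrix. An individual design can do better. For example, a design with $2\lambda+1$ interior support points has no bias at those points, although $\Psi>0$. Part (iii) supplies the matching lower bounds for the individual designs in Corollary 1 below.

The main steps of the proof follow. The lemmas on which they rest are in the Appendix.

**Proof.** For $g\in L_2(\nu)$ and $y>0$ put

$$c_k=\int e^{-ikt}g\,d\nu,\qquad J(g)=\sum_{k\ge1}k^{-2d}|c_k|^2,\qquad F(z)=\sum_{k\ge1}c_ke^{ikz}=\int\frac{g(t)\,d\nu(t)}{e^{i(t-z)}-1}.$$

Parseval's equality gives

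$$\int_0^\infty\!\!\int_0^{2\pi}|F(x+iy)|^2y^q\,dx\,dy=2\pi\,q!\,4^{-d}J(g). \tag{2.6}$$

*Part (i).* Let $\mu$ be real. Following Eubank and Speckman, subtract a polynomial of degree at most $d$ to obtain $\mu_0$ with $\mu_0^{(j)}(0)=\mu_0^{(j)}(2\pi)$ for $0\le j<d$. These conditions form a nonsingular triangular system for the coefficients of $t,\dots,t^d$. The function $\mu_0^{(d)}$ is $\mu^{(d)}$ minus its mean, so $\|\mu_0^{(d)}\|\le\|\mu^{(d)}\|$. It suffices to prove

$$\min_{T\in\mathcal T_\lambda}\|\mu_0-T\|_\nu^2\le C\,\Psi_d(\nu,\lambda)\,\|\mu_0^{(d)}\|^2. \tag{2.7}$$

Let $g$ be the real residual of $\mu_0$ from $\mathcal T_\lambda$ in $L_2(\nu)$. The Fourier series of $\mu_0$ converges uniformly, and $c_k=0$ for $|k|\le\lambda$. By the Cauchy–Schwarz inequality,

$$\|g\|_\nu^2=\int g\mu_0\,d\nu\le\|\mu_0^{(d)}\|\,[J(g)/\pi]^{1/2}. \tag{2.8}$$

We next use a classical device for approximating the Cauchy kernel (see Akhiezer (1965), and Białas-Cież and Eggink (2013) for the uniform norm). If $T\in\mathcal T_\lambda$ and $T(z)=1$, then $(1-T(t))/(e^{i(t-z)}-1)$ belongs to $\mathcal T_\lambda$ and is orthogonal to $g$. Thus $g$ may be replaced by $gT$ in the integral for $F(z)$. Applying the Cauchy–Schwarz inequality and minimizing over $T$, we get

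$$|F(z)|^2\le\Lambda_\lambda(z)\int\frac{g(t)^2\,d\nu(t)}{|e^{i(t-z)}-1|^2}.$$

For $|x-t|\le\pi$,

$$|e^{i(t-z)}-1|^2=(e^y-1)^2+4e^y\sin^2\tfrac{t-x}2\ge4\pi^{-2}|z-t|^2 .$$

Insert these bounds in (2.6), interchange the integrals, and for each $t$ integrate $x$ over the period centered at $t$. This yields

$$J(g)\le C\|g\|_\nu^2\ \sup_t\iint_{y>0}\frac{y^q\Lambda_\lambda(z)}{|z-t|^2}\,dx\,dy .$$

Replacing the numerator by its supremum $\Psi$ would leave a divergent integral. Lemma 3, which is the central step, shows that the integral is nevertheless at most $C\Psi$. Together with (2.8), this proves (2.7).

*Part (ii).* We may assume that $M_\lambda$ is nonsingular. By Lemma 1, the supremum in (2.2) is attained at a point $z=x+iy$ with $y\le2d$. Let $k_z$ and $b$ be the normalized reproducing kernel and the Blaschke factor defined in the Appendix. By Lemma 4,

$$d\nu'(t)=\frac{|b'(t)|}{2\pi|k_z(t)|^2}\,dt$$

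is a design with the same information matrix as $\nu$.

For a polynomial $\psi$ of degree at most $d$, set $G=b'\,\psi(b)/k_z$. Lemma 4 shows that $G(t)$ is $e^{i(\lambda+1)t}$ times a function of $e^{it}$ that is analytic on the closed unit disc. Hence $G$ contains only frequencies above $\lambda$. Choose $\psi$, with coefficient vector of unit length, to satisfy the $d$ linear conditions $\int_0^{2\pi}t^jG(t)\,dt=0$, $1\le j\le d$.

Define $g$ by $g\,d\nu'=G\,dt$. Then $g$ is orthogonal to $V_\lambda$ in $L_2(\nu')$, and

$$\|g\|_{\nu'}^2=2\pi\int_0^{2\pi}|b'|\,|\psi(b)|^2dt=4\pi^2 .$$

Form $c_k$, $J(g)$ and $F$ using $\nu'$, so that $F=2\pi G$. The function $\mu=\sum_{k\ge1}k^{-2d}c_ke^{ikt}$ has $\|\mu^{(d)}\|^2=2\pi J(g)$ and $\int\bar\mu g\,d\nu'=J(g)$. Therefore $\mathcal B(\nu',\lambda)\ge J(g)/(8\pi^3)$.

Let $\Delta$ be the disc with center $z$ and radius $y/(4d)\le1/2$. For $\xi\in\Delta$, Lemma 2 gives

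$$(\operatorname{Im}\xi)^q/|k_z(\xi)|^2\ge(\operatorname{Im}\xi)^q\Lambda_\lambda(\xi)\ge c\,\Psi .$$

The map $b$ is univalent on $\Delta$, with $b(z)=0$ and $|b'(z)|=1/(2\sinh y)$. By Koebe's one-quarter theorem, $b(\Delta)$ contains the disc about zero of radius $y/(32d\sinh y)\ge c$. Writing $dA$ for area measure, (2.6) now gives

$$J(g)\ge c\,\Psi\iint_\Delta|b'|^2|\psi(b)|^2\,dA=c\,\Psi\iint_{b(\Delta)}|\psi|^2\,dA\ge c\,\Psi .$$

*Part (iii).* Fix $x$. For $j=0,\dots,d$ let $z_j=x+i(d+j)/(2d\lambda)$ and $a_j=e^{iz_j}$. Consider

$$f(t)=\sum_{j=0}^d\frac{\alpha_j}{e^{it}-a_j},$$

and let $T$ be an $L_2(\nu)$ projection of $f$ on $\mathcal T_\lambda$. The $d+1$ coefficients can be chosen so that $f-T$ is also orthogonal to $t,\dots,t^d$ and $\max_j|\alpha_j|=|\alpha_l|=1$ for some $l$. Then $\|f-T\|_\nu$ is the distance from $f$ to $V_\lambda$.

For $|t-x|\le\pi$, each $|e^{it}-a_j|$ is comparable to $\lambda^{-1}+|t-x|$. Hence $\|f^{(d)}\|^2\le C\lambda^{2d+1}$. The function

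$$S(t)=[f(t)-T(t)]\,D_x(t)^{d+1}\prod_{j=0}^d(e^{it}-a_j)$$

belongs to $\mathcal T_{(2d+3)\lambda}$. By (2.4), $|S|\le C\lambda^{-d-1}|f-T|$ on the real line, while

$$|S(z_l)|\ge c\prod_{j\ne l}|a_l-a_j|\ge c\lambda^{-d}.$$

It follows that $\|f-T\|_\nu^2\ge c\lambda^2\Lambda_{(2d+3)\lambda}(z_l)$. The Christoffel function is nonincreasing in $y>0$ by Lemma 1, so $z_l$ may be replaced by $x+i/\lambda$. Division by $\|f^{(d)}\|^2$ completes the proof. □

### 2.2 SELECTION OF λ

The best value of $\lambda$ depends on the design and on $\mu$, but it can be estimated. Suppose that the errors are independent and normal with known variance, and let $\hat\lambda$ minimize Mallows' criterion

$$\sum_{j=1}^n[Y_j-\mu_\lambda(t_j)]^2+2\sigma^2r_\lambda .$$

For a family containing at most one subspace of $\mathbb R^n$ of each dimension, the oracle inequality of Birgé and Massart (2001) bounds the risk of the selected fit by an absolute constant times $\min_\lambda R_n(\lambda)+\sigma^2/n$. Our spaces are nested, so this applies. Thus $\mu_{\hat\lambda}$ attains the minimum over $\lambda$ of (2.3), up to a constant, for every design.

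### 2.3 EXAMPLES

We first consider designs generated by a density $w$ that is bounded away from zero but may be unbounded. Let

$$P_z(t)=\frac{1-e^{-2y}}{2\pi|e^{it}-e^{iz}|^2},\qquad \Gamma(\lambda)=\sup_x\ \exp\int_0^{2\pi}P_{x+i/\lambda}(t)\log w(t)\,dt .$$

Thus $P_z$ is the Poisson kernel, and $\Gamma(\lambda)$ is the largest local geometric mean of $w$. Theorem 1(iii) and Lemma 5(i) give

$$\mathcal B(W,\lambda)\ge c\,\lambda^{-2d}\,\Gamma(\lambda). \tag{2.9}$$

For instance, let $z=\pi+i/\lambda$ and $w=(1-\delta)/(2\pi)+\delta P_z$, where $0<\delta<1$. This design is within Kolmogorov–Smirnov distance $\delta$ of the uniform distribution. By (2.9) and (A.6), its maximal squared bias is at least $c\,\delta\lambda^{1-2d}$. An improvement of the remainder in (1.2) must therefore use more about the design than that distance.

**Corollary 1.** *Let $W$ have a density $w\ge\alpha>0$, let $\sigma>0$, and suppose that $\delta_n=O(n^{-1/2}\log n)$. Put $\rho_n=\inf_{\lambda\ge1}\sup_{\mu\in\mathcal F}R_n(\lambda)$, and let $0<\gamma<1$.*

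*(i) $\rho_n=O(n^{-2d/(2d+1)})$ if and only if $w$ is essentially bounded.*

*(ii) If $w(t)\asymp|t-t_0|^{-\gamma}$ on $(0,2\pi)$ for an interior point $t_0$, then*

$$\rho_n\asymp n^{-(2d-\gamma)/(2d+1-\gamma)}.$$

*(iii) If $w(t)\asymp t^{-\gamma}$ on $(0,2\pi)$ and $d\ge2$, then*

$$\rho_n\asymp n^{-(2d-\gamma)/(2d+1-\gamma)}(\log n)^{-\gamma/(2d+1-\gamma)}.$$

The condition on $\delta_n$ holds for quantile designs, and almost surely for random samples. As an illustration of (iii), quadratic PTR at the points $t_j=2\pi(j/n)^2$ has the exact rate $n^{-7/9}(\log n)^{-1/9}$. This density is excluded from (1.2) and is not a doubling weight on the circle. The bound (1.3) misses the logarithmic factor.

**Proof.** Constants may here depend on $w$ and $\sigma$. If $\lambda\delta_n\to0$, Theorem 1 and Lemma 5 show that for large $n$ the matrix $M_\lambda(W_n)$ is nonsingular and

$$c\,\lambda^{-2d}\Gamma(\lambda)\le\mathcal B(W_n,\lambda)\le C\,\Psi(W,\lambda). \tag{2.10}$$

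The two terms in (2.1) are monotone in $\lambda$, in opposite directions. Hence

$$\min\{\mathcal B(W_n,\lambda),\ \sigma^2\lambda/n\}\le\rho_n\le\mathcal B(W_n,\lambda)+C\lambda/n. \tag{2.11}$$

Every $\lambda$ chosen below is $O(n^a)$ for some $a<1/2$, so these inequalities apply.

(i) If $w$ is bounded, use (2.5) with $\lambda\asymp n^{1/(2d+1)}$. Otherwise $\Gamma(\lambda)\to\infty$, because the Poisson integral of the integrable function $\log w$ converges to it almost everywhere. Taking $\lambda=\lceil An^{1/(2d+1)}\rceil$ gives $\liminf n^{2d/(2d+1)}\rho_n\ge\sigma^2A$ for every $A>0$.

(ii) By (2.5), $\Psi(W,\lambda)\le C\lambda^{\gamma-2d}$. We also have

$$P_{x+i/\lambda}(t)\le C\lambda(1+\lambda|t-x|)^{-2},\qquad |t-x|\le\pi. \tag{2.12}$$

Thus $\int P_{t_0+i/\lambda}(t)\log(\lambda|t-t_0|)\,dt\le C$, and $\Gamma(\lambda)\ge c\lambda^\gamma$. Take $\lambda\asymp n^{1/(2d+1-\gamma)}$ in (2.11).

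(iii) We show that both sides of (2.10) have order $\lambda^{-2d}(\lambda/\log\lambda)^\gamma$. The assertion then follows on taking $\lambda\asymp[n(\log n)^{-\gamma}]^{1/(2d+1-\gamma)}$.

For the lower bound, let $x=\lambda^{-1}\log\lambda$. By (2.12), $P_{x+i/\lambda}$ gives mass at least $1-C/\log\lambda$ to $(0,2x)$. On this interval $w\ge cx^{-\gamma}$, and elsewhere $w\ge\alpha$. Hence $\log\Gamma(\lambda)\ge\gamma\log(1/x)-C$.

For the upper bound, regard $W$ as a measure on $(-\pi,\pi]$. Its density is at most $Ct^{-\gamma}$ for $t>0$ and is bounded for $t<0$. For $|x|\le\pi$, (2.4) gives

$$\|D_x\|_W^2\le Cm(x),\qquad m(x)=\lambda^{\gamma-1}(1+\lambda|x|)^{-\gamma}.$$

Since $\lambda|z|\le(1+\lambda|x|)(1+\lambda y)$, it follows that

$$\Lambda_{2\lambda}(z)\le Cm(x)e^{-\lambda y}\le C\lambda^{-1}|z|^{-\gamma}e^{-\lambda y/2}. \tag{2.13}$$

Put $h=\gamma\log\lambda/(8\lambda)$, with $\lambda$ large. For $|z|\ge h/2$, (2.13) gives $y^q\Lambda_{2\lambda}(z)\le C\lambda^{-2d}h^{-\gamma}$.

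For $|z|<h/2$ we use a Chebyshev polynomial that is large only where the design is sparse. This device is used for Christoffel functions by Borichev, Kononova and Sodin (2020) and Gubkin (2026). Define

$$H(z)=\cos 2\lambda\vartheta,\qquad\text{where}\quad \cos\vartheta=\frac{\cos((z+h)/2)}{\cos(h/2)}.$$

Then $H\in\mathcal T_\lambda$. On $(-\pi,\pi]$ we have $|H|\le1$ outside $(-2h,0)$, and $|H|^2\le e^{4\lambda h}=\lambda^{\gamma/2}$ inside it. As $|x|<h/2$,

$$\|HD_x\|_W^2\le Cm(x)+C\lambda^{\gamma/2-1}\le Cm(x).$$

Use the better of the trial functions $D_x$ and $HD_x$. Since $1+|H(z)|^2\ge\cosh^2(2\lambda\operatorname{Im}\vartheta)$,

$$\Lambda_{2\lambda}(z)\le C\lambda^{-1}|z|^{-\gamma}e^{-4\lambda|\operatorname{Im}\vartheta|}.$$

Now $|\cos\vartheta-1|\le Ch|z|$, so we may take $|\vartheta|\le C(h|z|)^{1/2}$. Also

$$chy\le|\operatorname{Im}\cos\vartheta|\le C|\vartheta|\,|\operatorname{Im}\vartheta| .$$

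Thus $|\operatorname{Im}\vartheta|\ge cy(h/|z|)^{1/2}$. Because $q/2>\gamma$,

$$y^q\Lambda_{2\lambda}(z)\le C\lambda^{-2d}|z|^{-\gamma}(|z|/h)^{q/2}\le C\lambda^{-2d}h^{-\gamma}.$$

This bounds $\Psi(W,2\lambda)$ as required. Odd degrees follow by monotonicity. □

Our last example is a dilution series, for which the gain over (1.3) is exponential.

**Corollary 2.** *Suppose that every $t_j$ belongs to $\{0,1,\tfrac12,\tfrac14,\dots\}$, with any pattern of replication. Then $\Psi(W_n,\lambda)\le C4^{-(2d-1)\lambda}$. In particular, $\lambda=\lceil\log_4n\rceil$ gives $\sup_{\mathcal F}R_n(\lambda)=O(n^{-1}\log n)$.*

The support is covered by $O(\log\lambda)$ intervals of length $1/\lambda$. Hence (1.3) is at least of order $\lambda^{1-2d}/\log\lambda$ for every such design.

**Proof.** Put $\tau_j=2^{-j}$ and

$$T(z)=\prod_{j=0}^{2\lambda-1}\frac{\sin((z-\tau_j)/2)}{\sin(\tau_j/2)}.$$

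Then $|T|\le1$ on the support. By Lemma 1 we need only consider $|x|\le\pi$ and $0<y\le2d$, where $|\sin((z-\tau_j)/2)|\ge c|z-\tau_j|$.

A factor with $\tau_j\ge2|z|$ has modulus at least $1-|z|/\tau_j$, so these factors have product at least $c$. At most two $\tau_j$ lie in $(|z|/2,2|z|)$, and each contributes at least $cy/|z|$. Each of the remaining factors, say $k$ in number, contributes at least $c|z|/\tau_j$. Consequently

$$|T(z)|\ge c^{k+1}2^{k^2/2}(y/|z|)^2,\qquad |z|\le C2^{k-2\lambda}.$$

Since $\Lambda_\lambda(z)\le\min(1,|T(z)|^{-2})\le|T(z)|^{-1/2}$, we obtain

$$y^q\Lambda_\lambda(z)\le C^{k+1}2^{-k^2/4}|z|^q\le C4^{-q\lambda}.\qquad\square$$

## 3. OTHER ESTIMATORS

Eubank and Speckman also considered sine and cosine versions of PTR on $[0,\pi]$. Our upper bound extends to these by reflection. For $t_1,\dots,t_n\in[0,\pi]$, let $\widetilde W_n$ put mass $1/(2n)$ at each $t_j$ and each $2\pi-t_j$.

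**Theorem 2.** *Regress on $1,t,\dots,t^d$ together with $\sin kt$, $1\le k\le\lambda$, if $d$ is odd, or with $\cos kt$, $1\le k\le\lambda$, if $d\ge2$ is even. Let $m=d$ or $d+1$, and suppose that $\mu^{(m-1)}$ is absolutely continuous with $\mu^{(m)}\in L_2[0,\pi]$. For any design points, the risk is at most*

$$C\,\Psi_m(\widetilde W_n,\lambda)\int_0^\pi\mu^{(m)}(t)^2dt+\sigma^2(\lambda+d+1)/n .$$

**Proof.** We use the boundary corrections of Eubank and Speckman. Subtract a polynomial of degree at most $d$ so that the remainder $\mu_0$ has vanishing derivatives of orders $d-1,d-3,\dots$ at both endpoints. Lidstone interpolation of $\mu$ in the sine case, or of $\mu'$ in the cosine case, provides this polynomial. Then $\mu_0^{(d)}$ is $\mu^{(d)}$ minus its mean, and $\mu_0^{(d+1)}=\mu^{(d+1)}$ when $m=d+1$.

Extend $\mu_0$ to a $2\pi$-periodic function, odd in the sine case and even in the cosine case. Its derivatives through order $m-1$ are absolutely continuous. Apply (2.7) with $m$ in place of $d$ and $\nu=\widetilde W_n$. By symmetry, the best approximation can be taken to have the same parity as $\mu_0$. This bounds the squared bias, and the variance is at most the stated term. □

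## 4. SUMMARY AND CONCLUSIONS

The squared bias of PTR over a Sobolev ball is bounded, for every design, by a constant times the index (2.2). Among bounds that use only the trigonometric information matrix, this one has the best possible order. It gives the familiar order $\lambda^{-2d}$ for regular designs, exact rates for the unbounded densities of Corollary 1, and exponential decay for a dilution series.

We have not determined the best constants. Nor have we found a formula for the order of the bias of every individual design. By the remark after Theorem 1, such a formula would need more than the information matrix.

## APPENDIX

In Lemmas 1–4 we assume that $M_\lambda(\nu)$ is nonsingular and write $K=1/\Lambda_\lambda$ and $\Psi=\Psi(\nu,\lambda)$. For any orthonormal basis $\{T_j\}$ of $\mathcal T_\lambda$ in $L_2(\nu)$, we have $K=\sum|T_j|^2\ge1$. Hence $\log K$ is smooth and subharmonic on $\mathbb C$.

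For $z=x+iy$ with $y>0$, define $k_z\in\mathcal T_\lambda$ by

$$\int T\bar k_z\,d\nu=T(z)/K(z)^{1/2},\qquad T\in\mathcal T_\lambda. \tag{A.1}$$

Then $\|k_z\|_\nu=1$ and $k_z(z)=K(z)^{1/2}$. With $a=e^{iz}$, put

$$\chi(\zeta)=\frac{\zeta-a}{1-\bar a\zeta},\qquad b(\xi)=\chi(e^{i\xi}),\qquad \Phi(z)=\log\frac{\Psi K(z)}{y^q}.$$

By the definition of $\Psi$, $\Phi\ge0$. On the real line $|b|=1$ and $|b'|=2\pi P_z$.

Lemmas 1, 4 and 5(i) adapt standard facts about Szegő quadrature, Bernstein–Szegő measures and Szegő's minimum problem; see Simon (2005) and Bultheel et al. (1999). The division by $b$ in Lemma 2 is the basic operation in de Branges (1968). Lemma 3 uses the differential inequality of Carleman (1933).

**Lemma 1.** *For each $x$, $K(x+iy)$ is an everywhere convergent power series in $y^2$ with nonnegative coefficients. The supremum in (2.2) is attained at a point with $y\le2d$.*

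**Proof.** Multiplication by $e^{it}$ maps the span of $\{e^{ikt}:-\lambda\le k<\lambda\}$ isometrically into $\mathcal T_\lambda$. Extend it to a unitary operator on $\mathcal T_\lambda$. The vector $e^{-i\lambda t}$ is cyclic for this operator. The spectral theorem therefore gives points $x_0,\dots,x_{2\lambda}$, distinct modulo $2\pi$, and weights $\omega_k>0$ with

$$\|T\|_\nu^2=\sum_k\omega_k|T(x_k)|^2,\qquad T\in\mathcal T_\lambda.$$

The Lagrange basis at these points is orthogonal. Hence, for some $\omega_k'>0$,

$$K(x+iy)=\sum_k\omega_k'\prod_{j\ne k}\Big[\sin^2\frac{x-x_j}2+\sinh^2\frac y2\Big].$$

This proves the first assertion and shows that $\partial_y\log K\ge2\lambda\tanh(y/2)$.

The function $y^q/K$ is periodic in $x$ and at most $y^qe^{-2\lambda y}$, so it attains its supremum. At a maximum, $q/y=\partial_y\log K\ge2\tanh(y/2)$. This is impossible for $y>2d$. □

**Lemma 2.** *If $|\xi-z|\le y/4$, then*

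$$C^{-1}[1+\Phi(z)]\le1+\Phi(\xi)\le C[1+\Phi(z)].$$

**Proof.** The orthogonal complement of $k_z$ in $\mathcal T_\lambda$ consists of the $T$ with $T(z)=0$. For such $T$, the function $T/b$ belongs to $\mathcal T_\lambda$ and has the same norm. Thus $|T(\xi)|^2\le|b(\xi)|^2K(\xi)\|T\|_\nu^2$. Completing $k_z$ to an orthonormal basis gives

$$(1-|b(\xi)|^2)K(\xi)\le|k_z(\xi)|^2\le K(\xi).$$

By Schwarz's lemma, $|b(\xi)|\le|\xi-z|/|\xi-\bar z|\le1/3$ on the disc $|\xi-z|<y/2$. On this disc $\log[\Psi|k_z(\xi)|^2/y^q]$ is therefore harmonic, and it differs from $\Phi(\xi)$ by at most $C_0=\log(9/8)+q\log2$. Adding $C_0+1$ makes it positive. Harnack's inequality gives the result. □

**Lemma 3.** *For every real $t$,*

$$\iint_{y>0}\frac{y^q\Lambda_\lambda(z)}{|z-t|^2}\,dx\,dy\le C\,\Psi .$$

**Proof.** Write $z=t+e^{s+i\theta}$, with $s\in\mathbb R$ and $0<\theta<\pi$. The integral equals

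$$\Psi\iint e^{-\Phi}\,ds\,d\theta=\Psi\int_0^\infty e^{-L}A(L)\,dL,$$

where $A(L)$ is the $(s,\theta)$ area of $\{\Phi\le L\}$. It suffices to show that $A(L)\le CL$ for $L\ge1$.

*Step 1: growth on the vertical line.* Put $\phi(s)=1+\Phi(t+ie^s)$. By Lemma 1, and because $q$ is odd, $e^{\Phi(t+iy)}$ is a series in odd powers of $y$ with nonnegative coefficients. Let $S_-(y)$ and $S_+(y)$ be the sums of its negative and positive powers. Neither vanishes identically, since $K(t+iy)\ge e^{2\lambda y}$.

There is a $y_0$ with $S_-(y_0)=S_+(y_0)$, and the common value is at least $1/2$ because $\Phi\ge0$. Now $yS_-(y)$ is nonincreasing and $S_+(y)/y$ is nondecreasing. Thus $e^{\Phi(t+iy)}\ge\frac12\max(y/y_0,\,y_0/y)$. With $s_0=\log y_0$,

$$\phi(s)\ge|s-s_0|. \tag{A.2}$$

*Step 2: estimates on circles.* The arc from $t+ie^s$ to $t+e^{s+i\theta}$ can be traversed in at most $C[1+\log(1/\sin\theta)]$ steps of the size allowed in Lemma 2. Hence there is a $\kappa>0$, depending only on $d$, such that

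$$1+\Phi(t+e^{s+i\theta})\ge c(\sin\theta)^\kappa\phi(s).$$

The section of $\{\Phi\le L\}$ at $s$ therefore has length

$$\ell(s)\le C[L/\phi(s)]^{1/\kappa}. \tag{A.3}$$

For all real $s$ and $\theta$ define

$$U(s,\theta)=\log[\Psi K(t+e^{s+i\theta})]-qs .$$

This function is smooth and subharmonic, and it is even and $2\pi$-periodic in $\theta$. For $0<\theta<\pi$ it equals $\Phi+q\log\sin\theta$. The monotonicity of $K$ in $|y|$ and Lemma 2 give

$$U(s,\theta)\le\Phi(t+e^s\cos\theta+ie^s)\le C\phi(s).$$

Also $U\ge c\phi-C$ for $\pi/4\le\theta\le3\pi/4$. Put $v=\max(U-L,0)$ and $f(s)=[\int_0^{2\pi}v^2\,d\theta]^{1/2}$. We have shown that

$$c\,\phi(s)-CL\le f(s)\le C\phi(s). \tag{A.4}$$

*Step 3: Carleman's inequality.* Let $E$ be the set of $s$ at which the section of $\{\Phi\le L\}$ is nonempty. It is a countable union of compact sets. For $s\in E$, the periodic function $v(s,\cdot)$ has a zero. Wirtinger's inequality on an interval of length $2\pi$ then gives $\int v_\theta^2\,d\theta\ge f^2/4$.

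The derivative $(f^2)'=2\int vU_s\,d\theta$ is locally Lipschitz. Using $U_{ss}\ge-U_{\theta\theta}$ and integrating by parts, we have for almost every $s$

$$\tfrac12(f^2)''=\int(v_s^2+vU_{ss})\,d\theta\ge\int(v_s^2+v_\theta^2)\,d\theta .$$

Where $f>0$, the Cauchy–Schwarz inequality gives $(f')^2\le\int v_s^2\,d\theta$. Thus

$$f''\ge\tfrac14f\,1_E\quad\text{almost everywhere on }\{f>0\}. \tag{A.5}$$

Since $f$ is continuous, nonnegative, and convex on each interval where it is positive, it is convex on $\mathbb R$. By (A.2) and (A.4), it tends to infinity in both directions.

*Step 4: the area.* The set $I=\{f\le L\}$ is an interval, possibly empty. Its length is at most $CL$ by (A.2) and (A.4), so it contributes at most $CL$ to $A(L)$.

Let $s_1$ be the right endpoint of $I$, or a minimizer of $f$ if $I$ is empty. Then $f(s_1)\ge L$ and $f'(s_1)\ge0$. For $s\ge s_1$ let $\eta(s)$ be the measure of $E\cap[s_1,s]$. Integrating (A.5) twice, and using $s-r\ge\eta(s)-\eta(r)$, gives

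$$f(s)\ge L+\tfrac14\int_{s_1}^s[\eta(s)-\eta(r)]f(r)\,d\eta(r).$$

Iteration yields $f(s)\ge L\cosh(\eta(s)/2)$. By (A.3) and (A.4),

$$\int_{s_1}^\infty\ell(s)\,ds\le C\int_{s_1}^\infty[\cosh(\eta(s)/2)]^{-1/\kappa}\,d\eta(s)\le C .$$

The same argument applies to the left of $I$, or to the left of the minimizer. Hence $A(L)\le CL$. □

**Lemma 4.** *The polynomial $p$ defined by $p(e^{i\xi})=e^{i\lambda\xi}k_z(\xi)$ has no zeros in the closed unit disc. The measure $d\nu'=P_z|k_z|^{-2}dt$ agrees with $\nu$ on $\mathcal T_{2\lambda}$. In particular, it is a design and $M_\lambda(\nu')=M_\lambda(\nu)$.*

**Proof.** Suppose that $p(\zeta_0)=0$ with $|\zeta_0|\le1$. Then $\zeta_0\ne a$, and $T=k_z\,b/[b-\chi(\zeta_0)]$ belongs to $\mathcal T_\lambda$ and vanishes at $z$. Since $|\chi(\zeta_0)|\le1=|b|$ on the real line, we have $\operatorname{Re}(T\bar k_z)\ge|k_z|^2/2$ there. This contradicts (A.1).

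For $T\in\mathcal T_\lambda$, the ratio $T/k_z$ is thus an analytic function of $e^{it}$ on the closed disc. Poisson's formula and (A.1) give

$$\int T\bar k_z\,d\nu'=T(z)/k_z(z)=\int T\bar k_z\,d\nu .$$

By conjugation the two measures also agree on all functions $Tk_z$. It remains to show that these two families span $\mathcal T_{2\lambda}$.

The polynomial $p^*(\zeta)=\zeta^{2\lambda}\overline{p(1/\bar\zeta)}$ has degree exactly $2\lambda$. Its zeros lie in the open disc, so it is coprime to $p$. Every polynomial of degree at most $4\lambda$ is therefore $p_1p^*+p_2p$, with $p_1$ and $p_2$ of degree at most $2\lambda$. Dividing by $\zeta^{2\lambda}$, with $\zeta=e^{it}$, completes the proof. □

**Lemma 5.** *Let $W$ have a density $w\ge\alpha>0$, and let $N\ge1$.*

*(i) For $y>0$, the Christoffel function of $W$ satisfies*

$$\Lambda_N(z)\ge2\pi(1-e^{-2y})\,e^{-2Ny}\exp\int_0^{2\pi}P_z\log w\,dt .$$

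*(ii) If $4N\delta_n\le\alpha$, then $\frac12\|T\|_W^2\le\|T\|_{W_n}^2\le\frac32\|T\|_W^2$ on $\mathcal T_N$. The Christoffel functions of degree $N$ obey the same inequalities.*

**Proof.** Poisson's formula applied to $\log|1-\bar a\zeta|^2$ gives

$$\int_0^{2\pi}P_z\log P_z\,dt=-\log[2\pi(1-e^{-2y})]. \tag{A.6}$$

Let $T\in\mathcal T_N$ with $T(z)=1$. Since $e^{iNt}T(t)$ is a polynomial in $e^{it}$, subharmonicity gives $\int P_z\log|T|^2dt\ge-2Ny$. By Jensen's inequality,

$$\int|T|^2w\,dt\ge\exp\int P_z\log(|T|^2w/P_z)\,dt,$$

and (i) follows.

For (ii), integrate by parts as in Eubank and Speckman (1987), and use $\|T'\|\le N\|T\|$:

$$\Big|\int|T|^2\,d(W_n-W)\Big|\le2\delta_n\|T\|\,\|T'\|\le2N\delta_n\alpha^{-1}\|T\|_W^2 .\qquad\square$$
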